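# Pac-Learning Recursive Logic Programs: Clauses of Unbounded Depth and Arity

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that every recursive Horn clause with one body literal can be learned in polynomial time from examples alone. The clause may have arbitrary function symbols, terms of any depth, any number of arguments, and variables that do not occur in its head. An example is a ground goal and a ground base fact, labeled by whether the clause derives the first from the second. The number of mistakes is polynomial in the size of the examples, whatever the size of the clause and the depth of the proofs. The same algorithm learns, without a basecase oracle, programs made of a constant number of successive deterministic loops, and a variant learns to compute their outputs from input-output pairs. Our hypotheses are efficiently evaluable but are not clauses; finding a consistent clause is NP-hard. With a second recursive clause or a second recursive literal, learning is cryptographically hard.

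## 1. Introduction

A long-standing aim of inductive logic programming is to learn recursive programs from examples that were not chosen by a helpful teacher. The basic obstacle is that an example shows the two ends of a proof and nothing between them. Different examples use the recursive clause different numbers of times, so they cannot be generalized by comparing them symbol by symbol. This problem is known as *inverting implication* (Muggleton, 1992; Lapointe & Matwin, 1992). Its standard case is the *binary clause*

$$p(s_1,\dots,s_m)\leftarrow p(t_1,\dots,t_m),$$

where the $s_i$ and $t_i$ are terms.

Cohen (1995a) gave polynomial-time algorithms for a class of recursive clauses. His learner enumerates the possible recursive literals and, for each one, replays the proofs by forced simulation. The enumeration requires constant arity and constant depth, and the replay requires that the recursive literal introduce no new variables. When the base clause is also unknown, the learner is given an oracle that recognizes base cases. A companion paper (Cohen, 1995b) shows that many generalizations of this class are hard.

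We show that none of these assumptions is needed for a loop that operates on terms. Our main result (Theorem 8) is that **the class of all binary clauses is learnable in polynomial time, with no membership queries and no hints**. As far as we know, no earlier polynomial-time result covers this class. It is a natural limit for a single clause: implication by a two-literal clause is decidable (Schmidt-Schauß, 1988), while implication by a three-literal Horn clause is not (Marcinkowski & Pacholski, 1992).

Our learner never finds the recursive literal and never reconstructs a proof. It exploits a normal form for the consequences of a binary clause. On one part of the instance space, three rounds of simple tests determine the hidden number of iterations. On the remaining part the clause acts as an unknown permutation, and the number of iterations may be exponential. There, reachability is expressed by a polynomial equation of constant degree, which can be learned by linear algebra.

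Section 2 fixes definitions. Section 3 introduces the normal form and an algorithm that learns it. Section 4 shows that every binary clause has this form. Section 5 treats background knowledge, unknown base clauses and input-output examples, and then gives matching negative results. Sections 6 and 7 review earlier work and state what remains open.

## 2. Background

### 2.1 Logic Programs

Terms are built from a countable set of function symbols that includes infinitely many constants. By packing arguments into a tuple $\langle\cdots\rangle$, we may write any binary clause as

$$C:\quad p(s)\leftarrow p(t).$$

A variable of $t$ that does not occur in $s$ is *local*. A clause with no local variables is *closed*.

For ground terms $e,e'$, write $e\to e'$ if $e=s\sigma$ and $e'=t\sigma$ for some substitution $\sigma$. Let $\to^j$ be the $j$-th power of this relation, with $\to^0$ the identity. The clause *covers* $\langle e,e'\rangle$ if $C\wedge p(e')\vdash p(e)$, that is, if $e\to^T e'$ for some $T\ge0$. In Cohen's terminology, $\langle e,e'\rangle$ is an extended instance whose description supplies the base fact $p(e')$.

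For a tuple of terms $u$, let $[u]$ be its set of ground instances. A *pattern set* is a set $[u]$ or the empty set. Since there are infinitely many constants, $[u]=[u']$ implies that $u'$ is a renaming of $u$.

**Lemma 1** *For every $j$:*

*(a) The relation $\to^j$ is a pattern set. So are its domain, its range, and the image of any pattern set under it.*

*(b) If two terms have a common $\to^j$-successor, they have the same $\to^j$-successors.*

**Proof:** Pattern sets are closed under products (rename apart), intersections (unify) and projections. This gives (a).

For (b), let $\to^j$ be $[\langle u,v\rangle]$. The successors of an instance of $u$ depend only on the values it gives to the variables shared by $u$ and $v$. Any one successor determines those values. ∎

### 2.2 Features and Equations

In general an *instance* is a ground term, such as $\langle e,e'\rangle$, together with a finite set $D$ of function-free background facts whose arity is at most a constant $a$. The set $D$ is empty until Section 5. The *size* of an instance is the number of symbols in the term plus $|D|$; as usual, we take this to be polynomially related to its length in bits. Let $X_n$ be the set of instances of size at most $n$.

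A *position* is a path from the root of a term. A *feature* is a statement of one of three kinds.

- Position $\pi$ exists and carries the symbol $f$.
- Positions $\pi$ and $\pi'$ exist and hold equal subterms.
- $q(z_1,\dots,z_k)\in D$, where each $z_i$ is a constant or a position. A position must exist, and stands for the subterm there.

There are infinitely many features, but at most

$$N=n+n^2+n(n+1)^a$$

are true of any member of $X_n$, and these can be listed in polynomial time. A set of instances is *conjunctive* if it is defined by a conjunction of features. Every pattern set is conjunctive.

Give each ground term a distinct integer *code* by reading its text as a numeral. An *equation* of degree $d$ consists of a finite set of positions and a rational polynomial of degree at most $d$ with one variable for each position. An instance satisfies the equation if all these positions exist and the polynomial vanishes on the codes of the subterms there. The equations $0=0$ and $1=0$ are called *accept* and *reject*.

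### 2.3 A Model of Learnability

We use the mistake-bound model (Littlestone, 1988). An adversary presents instances one at a time. The learner predicts whether the target covers each one and is then told the answer. We call a class *learnable* if some deterministic learner keeps both its total number of mistakes and its time per instance polynomial in the size of the largest instance seen so far.

By the standard conversion (Angluin, 1988), a learnable class is pac-learnable under every distribution, with hypotheses that can be evaluated in polynomial time. Cohen (1995b) calls this *polynomial predictability*. The hypotheses need not belong to the target class.

A mistake bound also gives exact identification from equivalence queries, in time polynomial in the largest counterexample, when these hypotheses are allowed in queries. One alternates between querying the current hypothesis and querying the next program in a fixed enumeration. The first kind of query bounds the running time, and the second ensures termination. This is only a formal device, so we state all results as mistake bounds.

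## 3. Learning a Sieve

### 3.1 Scans and Sieves

A *scan* is a finite or infinite sequence $Q_0,Q_1,\dots$ of conjunctive sets. Its *outcome* on $x$ is the least $j$ with $x\notin Q_j$, or $\infty$ if there is none.

A *sieve* with $r$ rounds and degree $d$ is a tree of depth at most $r$. Each internal node holds a scan and has one child for each outcome. Each leaf holds an equation of degree $d$. An instance follows its outcomes to a leaf, and is positive if it satisfies the equation there.

A sieve may be infinite, but small instances see little of it.

**Lemma 2** *A scan has at most $N+2$ different outcomes on $X_n$.*

**Proof:** Let $\Phi_j$ be the set of features true throughout $\bigcap_{i<j}Q_i$. These sets increase with $j$. An instance with outcome $j$ satisfies $\Phi_j$ and violates a feature in $\Phi_{j+1}$, so the increase at $j$ is strict. If $j_1<\dots<j_m$ are finite outcomes on $X_n$, then $|\Phi_{j_m}|\ge m-1$. All of $\Phi_{j_m}$ is true of one member of $X_n$, so $m\le N+1$. ∎

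### 3.2 Generalizing a Set of Examples

Fix constants $r$ and $d$. An *$r$-constraint* is a disjunction of at most $r$ features and one equation of degree $d$. For a finite set $S$ of instances, let $\mathrm{cl}_r(S)$ be the set of instances that satisfy every $r$-constraint true throughout $S$. Thus $\mathrm{cl}_r(\emptyset)=\emptyset$. Call a sequence of instances *$r$-independent* if no member lies in the $\mathrm{cl}_r$ of its predecessors. Put $\Lambda=1+n+(n+1)^d$.

**Lemma 3** *(a) Membership in $\mathrm{cl}_r(S)$ can be decided in polynomial time. (b) An $r$-independent sequence in $X_n$ has length at most $\Lambda(2N\Lambda)^r$.*

**Proof:** (a) Suppose first that $r=0$ and $S$ is nonempty. Let $\Pi$ be the set of positions common to all members of $S$. Associate with an instance the vector of all monomials of degree at most $d$ in its codes at $\Pi$. Then $x\in\mathrm{cl}_0(S)$ exactly when $x$ has every position of $\Pi$ and its vector is in the span of the vectors of $S$. Gaussian elimination decides this.

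For a set $B$ of features, let $S[B]$ consist of the members of $S$ on which every feature of $B$ is false. Then $x\notin\mathrm{cl}_r(S)$ exactly when there is a set $B$ of at most $r$ features, all false on $x$, with $x\notin\mathrm{cl}_0(S[B])$. Features that are false throughout $S$ can be dropped from $B$. Hence only polynomially many sets $B$ need be tried.

(b) Let $x_1,x_2,\dots$ be the sequence. For each $i$, choose a constraint that is false on $x_i$ and true on its predecessors.

Suppose $r=0$. For $i>1$, the chosen equation mentions only positions of $x_1$. One possibility is that $x_i$ lacks such a position although all its predecessors have it. This happens at most $n$ times. Otherwise the polynomial is nonzero at $x_i$ and zero at its predecessors. Form monomial vectors over the positions of $x_1$, reading missing codes as $0$. The vector of $x_i$ is then outside the span of the earlier vectors. This happens at most $(n+1)^d$ times, so the length is at most $\Lambda$.

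Now suppose $r>0$. Going through the sequence in order, *mark* $x_i$ if it is not in the $\mathrm{cl}_0$ of the earlier marked members. At most $\Lambda$ members are marked. If $x_i$ is unmarked, the equation in its constraint must fail on some earlier marked member. That member therefore satisfies some feature $\varphi_i$ of the constraint. There are at most $N\Lambda$ possible values of $\varphi_i$.

All members with $\varphi_i=\varphi$ falsify $\varphi$, since each falsifies its own constraint. Deleting $\varphi$ from their constraints shows that they form an $(r-1)$-independent sequence. By induction the total length is at most

$$\Lambda+N\Lambda\cdot\Lambda(2N\Lambda)^{r-1}\le\Lambda(2N\Lambda)^r.\qquad∎$$

### 3.3 The Learning Algorithm

The algorithm in Figure 1 keeps a list of positive examples, a list of exceptions to them, a list of exceptions to the exceptions, and so on. It is an on-line form of the nested-difference method of Helmbold, Sloan and Warmuth (1990).

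```
begin algorithm Sift(r, d):
    let S_1, S_2, ... be empty lists
    for each instance x do
        let j be the least index such that x is not in cl_r(S_j)
        if j is even then predict "positive" else predict "negative"
        if the prediction was wrong then append x to S_j
    endfor
end
```

Figure 1: A learning algorithm for sieves

**Theorem 4** *For any constants $r$ and $d$, Sift learns the class of concepts defined by sieves with $r$ rounds and degree $d$. On instances from $X_n$ it makes at most $2(N+2)^r\Lambda(2N\Lambda)^r$ mistakes.*

**Proof:** Order the leaves of the target sieve lexicographically by their outcomes, with $\infty$ last. For a leaf $\lambda$, let $U(\lambda)$ be the set of instances that reach $\lambda$ or a later leaf.

**Claim.** $U(\lambda)$ is an intersection of disjunctions of at most $r$ features.

We use induction on $r$. If the sieve is a single leaf, $U(\lambda)$ contains every instance. Otherwise let $Q_0,Q_1,\dots$ be the scan at the root, and let $j$ be the outcome leading toward $\lambda$. Let $U'$ be the set corresponding to $U(\lambda)$ in that subtree, regarded as a sieve in its own right. Then

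$$U(\lambda)=\bigcap_{i<j}Q_i\ \cap\ (Q_j\cup U'),$$

where $Q_\infty=\emptyset$. Distributing the union adds at most one feature to each disjunction. This proves the claim.

By Lemma 2, the members of $X_n$ reach only leaves $\lambda_1<\dots<\lambda_M$, with $M\le(N+2)^r$. Put $U_i=U(\lambda_i)$ and $U_{M+1}=\emptyset$. Let $Z_i$ be the set of instances satisfying the equation at $\lambda_i$. For $1\le i\le M$ define

$$W_{2i-1}=U_i\cap(U_{i+1}\cup Z_i),\qquad W_{2i}=U_{i+1}.$$

These sets decrease, and each is an intersection of $r$-constraints. An instance that reaches $\lambda_i$ lies in the first $2i-1$ of them if it is positive, and in the first $2i-2$ if it is negative, and in no others. Hence a member of $X_n$ is positive exactly when it lies in an odd number of the $W_j$.

**Invariant.** $S_j\subseteq W_j$ for $j<2M$, and all later lists are empty.

Suppose the invariant holds when $x$ arrives, and let $j$ be the index chosen by Sift. For $i<j$ we have $x\in\mathrm{cl}_r(S_i)\subseteq W_i$. If $x\notin W_j$, then $x$ lies in exactly $j-1$ of the sets, and the prediction is right. So $x$ is appended to $S_j$ only if $x\in W_j$. Since $W_{2M}=\emptyset$, the invariant is preserved.

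Thus fewer than $2M$ lists are used. Each is $r$-independent, and each mistake lengthens one of them. Lemma 3 gives the bounds on mistakes and time. ∎

The algorithm does not need to know $n$, and the size of the sieve plays no role.

## 4. Learning a Binary Clause

### 4.1 A Remark on Replaying Proofs

One might try to recover the intermediate goals of each example and then generalize single steps. Consider, however, a clause that only permutes its $m$ arguments. There are $m!$ candidate recursive literals. Moreover, a permutation can have order $2^{\Omega(\sqrt m)}$, so an example of size $O(m)$ may have no proof short enough to write down. We will instead describe the covered instances directly, by a sieve.

Fix a binary clause. Let $K_j$ be the domain of $\to^j$ and $R_j$ its range. Both sequences decrease. Define

$$\alpha(e)=\sup\{j:e\in K_j\},\qquad \beta(e')=\sup\{j:e'\in R_j\}.$$

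Thus $\alpha(e)$ is how far the clause can be run forward from $e$, and $\beta(e')$ is how far it can be run backward from $e'$. We distinguish two cases, according to whether one of these is finite.

### 4.2 Recovering the Depth of a Proof

For a closed clause each term has at most one successor. If $e\to^Te'$ and $\alpha(e)$ is finite, then $T=\alpha(e)-\alpha(e')$. This formula fails when there are local variables, because a poor choice for a local variable can end a run early. The next lemma holds for all clauses.

**Lemma 5** *Suppose $e\to^Te'$ and $\alpha=\alpha(e)$ is finite. Let $P_j$ be the image of $K_{\alpha+1}$ under $\to^j$. Then $T$ is the largest $j\le\min(\alpha,\beta(e'))$ such that $e'\notin P_j$.*

**Proof:** Clearly $T\le\min(\alpha,\beta(e'))$. If $c\to^Te'$, then by Lemma 1(b) the terms $c$ and $e$ have the same nonempty set of $\to^T$-successors. Hence $\alpha(c)=\alpha$. So no such $c$ lies in $K_{\alpha+1}$, and $e'\notin P_T$.

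Now let $T<j\le\beta(e')$. There is a path $b\to^{j-T}c\to^Te'$. As $\alpha(c)=\alpha$, we have $\alpha(b)\ge\alpha+1$. Hence $e'\in P_j$. ∎

> **Example.** Take the clause $p(f(X),0)\leftarrow p(X,Z)$, with $e=\langle f^5(0),0\rangle$ and $e'=\langle f^3(0),1\rangle$. Here $T=2$, although $\alpha(e)=5$ and $\alpha(e')=0$. For $1\le j\le5$ we have $P_j=[\langle f^{6-j}(X),Z\rangle]$. The largest $j$ with $e'\notin P_j$ is indeed $2$.

The converse of $\to$ is the relation of the binary clause $p(t)\leftarrow p(s)$. Applying the lemma to that clause recovers $T$ whenever $\beta(e')$ is finite.

### 4.3 The Periodic Case

Let $K=\bigcap_jK_j$ and $R=\bigcap_jR_j$. It remains to treat pairs in $K\times R$.

**Lemma 6** *Suppose $K$ and $R$ are nonempty. There are $m\ge0$ positions present in every member of $K$, $m$ positions present in every member of $R$, and a permutation $\theta$ of $m$ coordinates with the following property. Let $\xi(e)$ and $\eta(e')$ be the tuples of subterms at these positions. Then for $e\in K$ and $e'\in R$, the clause covers $\langle e,e'\rangle$ if and only if $\eta(e')=\theta^j\xi(e)$ for some $j\ge0$.*

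**Proof:** **An idempotent power.** The features true throughout $K_j$ determine $K_j$ and increase with $j$. All of them are true of a fixed member of $K$, so there are only finitely many. Hence $K_j=K$ for all large $j$, and likewise $R_j=R$. Suppose both hold for $j\ge h$, where $h\ge1$. Write $K=[u]$ and $R=[v]$, where $u$ and $v$ share no variables.

For $j\ge h$, the relation $\to^j$ is $[\langle u_j,v_j\rangle]$ with $u_j$ a renaming of $u$ and $v_j$ a renaming of $v$. It is therefore described by a partial one-to-one matching between the variables of $u$ and those of $v$: a pair in $K\times R$ is related exactly when matched variables have equal values. There are finitely many matchings, so the powers of $\to$ are eventually periodic. Choose $\ell\ge h$ such that $\to^{2\ell}$ equals $\to^\ell$.

**The permutation.** For $j\ge h$, let $A_j$ be the set of variables of $u$ that are matched in $\to^j$. Two members of $K$ have the same $\to^j$-successors exactly when they agree on $A_j$. In that case they also have the same $\to^{j+1}$-successors, so $A_{j+1}\subseteq A_j$. Since $A_{2\ell}=A_\ell$, we get $A_{\ell+1}=A_\ell$. The same argument with predecessors applies to $v$.

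Thus $\to^\ell$ and $\to^{\ell+1}$ match the same two sets of variables. Let $\to^\ell$ match $X_i$ with $Y_i$ for $1\le i\le m$. Let $\xi$ list the values of the $X_i$ and $\eta$ the values of the $Y_i$. Then there is a permutation $\theta$ such that, for $j=0$ and $j=1$,

$$e\to^{\ell+j}e'\iff\eta(e')=\theta^j\xi(e)\qquad(e\in K,\ e'\in R).\tag{1}$$

**Long proofs.** We show that (1) holds for all $j$. First let $z\in K\cap R$, and choose a path $b\to^\ell z\to^\ell w$. Then $b\to^\ell w$ as well, so

$$\eta(z)=\xi(b)=\eta(w)=\xi(z).$$

Now assume (1) for $j$. The relation $\to^{\ell+j+1}$ equals $\to^{\ell+j}$ followed by $\to^{\ell+1}$, and the intermediate term of such a path lies in $K\cap R$. Each $e\in K$ has at least one $\to^{\ell+j}$-successor $z\in K\cap R$. Every such $z$ has $\xi(z)=\eta(z)=\theta^j\xi(e)$. So $z\to^{\ell+1}e'$ exactly when $\eta(e')=\theta^{j+1}\xi(e)$. This is (1) for $j+1$.

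**Short proofs.** Finally, suppose $e\to^Te'$ with $e\in K$ and $e'\in R$. We show that $e\to^{\ell+T}e'$, so that (1) accounts for every covered pair. Choose paths

$$b\to^\ell c\to^Te'\qquad\text{and}\qquad e\to^Tz\to^\ell w.$$

By Lemma 1(b), $c\to^Tz$. Hence $b\to^{2\ell+T}w$, and so $b\to^{\ell+T}w$. Now $b$ and $e$ have the common $\to^{\ell+T}$-successor $w$, and $b\to^{\ell+T}e'$. Lemma 1(b) gives $e\to^{\ell+T}e'$. ∎

The condition in Lemma 6 is a disjunction of possibly exponentially many patterns. The next lemma replaces it by a single equation. A polynomial $I$ is *$\theta$-invariant* if $I(\theta z)=I(z)$ identically.

**Lemma 7** *Let $\theta$ permute the coordinates of $\mathbb Q^m$, and let $x,y\in\mathbb Q^m$. Then $y=\theta^jx$ for some $j\ge0$ if and only if every $\theta$-invariant polynomial of degree at most $6$ takes the same value at $x$ and $y$.*

**Proof:** For a single cycle this is a theorem of Grünbaum and Moore (1995). Appendix A proves the form stated here. ∎

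For each monomial $\mu$ of degree at most $6$, let $I_\mu(z)=\sum_j\mu(\theta^jz)$, summed over one period of $\theta$. By averaging, every invariant of degree at most $6$ is a linear combination of the $I_\mu$. So the condition in Lemma 7 is equivalent to

$$\sum_\mu\bigl(I_\mu(x)-I_\mu(y)\bigr)^2=0.\tag{2}$$

This equation has degree at most $12$, whatever $m$ and $\theta$ may be.

### 4.4 A Learning Algorithm for Binary Clauses

**Theorem 8** *The instances covered by any binary clause are defined by a sieve with $4$ rounds and degree $12$. Hence the class of all binary clauses is learnable, by Sift$(4,12)$.*

**Proof:** The first round scans $e$ with $K_1,K_2,\dots$, and its outcome is $\alpha=\alpha(e)$. The second scans $e'$ with $R_1,R_2,\dots$, and its outcome is $\beta=\beta(e')$.

*Case 1: $\alpha$ is finite.* Let $h=\min(\alpha,\beta)$. The third round scans $e'$ with $P_h,P_{h-1},\dots,P_0$. This sequence depends only on the clause and on the two outcomes. If $e'$ lies in all these sets, reject. Otherwise let $P_T$ be the first that omits $e'$. The fourth round scans $\langle e,e'\rangle$ with the single set $\to^T$, and accepts exactly its members. Every accepted pair is covered, and by Lemma 5 every covered pair is accepted.

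*Case 2: $\alpha=\infty$ and $\beta$ is finite.* Proceed as in Case 1, with the clause reversed and the roles of $e$ and $e'$ exchanged.

*Case 3: $\alpha=\beta=\infty$.* Go to a leaf holding equation (2), with $x$ and $y$ the codes of $\xi(e)$ and $\eta(e')$. Distinct terms have distinct codes, so this is correct by Lemmas 6 and 7.

All scanned sets are conjunctive by Lemma 1(a). Theorem 4 completes the proof. ∎

## 5. Extending the Learning Algorithm

### 5.1 Background Knowledge and Several Base Facts

A *guarded clause* has the form $p(s)\leftarrow G\wedge p'(t)$, where $G$ is a conjunction of background atoms and every variable of the clause occurs in $s$. It *applies* to $e$ if $e=s\sigma$ and $G\sigma\subseteq D$; the *result* is then $t\sigma$. It is recursive if $p'=p$. Any fixed background database is treated as part of $D$.

We will use one observation repeatedly. Resolving a finite sequence of guarded clauses either fails or gives another guarded clause. In that clause, a background atom with a compound argument is always false, and every other background atom is a feature. So the instances on which the sequence can be applied form a conjunctive set. So do those on which, in addition, the result equals a specified component of the instance.

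**Theorem 9** *Let $b$ be a constant. Binary clauses and recursive guarded clauses are learnable from instances with at most $b$ base facts. So are programs consisting of one such clause and at most $b$ unknown ground facts, from instances that supply no base facts.*

**Proof:** Consider first a guarded clause and one base fact. One round finds the number $\alpha_D(e)$ of times that the clause can be applied in succession to $e$. If it is infinite, the guards always succeed, and we continue with the sieve for $p(s)\leftarrow p(t)$. If it is finite, a second round finds $\alpha_D(e')$. The only possible depth is $T=\alpha_D(e)-\alpha_D(e')$. We reject unless $T\ge0$, and otherwise check this depth in a third round. Five rounds suffice in all.

For $b$ base facts, run the $b$ sieves one after another. Each leaf equation mentions only positions that exist in every instance reaching that leaf. The disjunction of $b$ such equations is therefore expressed by the product of their polynomials. The result has $5b$ rounds and degree $12b$.

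Finally, fixing the base facts to particular ground terms turns conjunctive sets into conjunctive sets and equations into equations. This gives the last statement. ∎

### 5.2 Learning Recursive and Base Cases Simultaneously

A *$k$-loop program* consists of the clause $p_{k+1}(O,O)$ and, for $1\le i\le k$, a recursive clause and an exit clause:

$$p_i(s_i,O)\leftarrow G_i\wedge p_i(t_i,O),\qquad p_i(u_i,O)\leftarrow G_i'\wedge p_{i+1}(v_i,O).$$

Apart from the output variable $O$, these are guarded clauses. We require the two clauses for $p_i$ to be *exclusive*: they never both apply to one term, for any $D$ that the learner may be shown. This holds, for instance, if $s_i$ and $u_i$ do not unify.

The program covers $\langle e,o\rangle$ if, together with $D$, it proves $p_1(e,o)$. The predicates $p_2,\dots,p_{k+1}$ never appear in examples. Taking $k=1$ and $v_1$ a constant gives all two-clause programs with one recursive guarded clause and an exclusive base clause. Examples are *append*, *zip* and accumulator *reverse*.

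**Theorem 10** *For any constant $k$, the class of $k$-loop programs is learnable.*

**Proof:** We give a sieve with $k+1$ rounds and degree $0$. Suppose the first $i-1$ rounds had outcomes $T_1,\dots,T_{i-1}$. In round $i$, let $Q_j$ be the set of instances on which one can run the first $i-1$ loops these numbers of times, exiting each, and then apply the $i$-th recursive clause $j+1$ times. Reject if the outcome is $\infty$. The last round checks that the clause sequence given by $T_1,\dots,T_k$ applies to $e$ with result $o$.

An accepted instance has a proof. Conversely, in any proof the recursive clause does not apply at the point where the exit is taken, by exclusiveness. So the outcomes are the iteration counts of that proof, and the instance is accepted. ∎

No bound on the running time of the target program is assumed.

### 5.3 Learning to Compute Outputs

In automatic programming one usually has only positive examples, and wants the output computed. Suppose then that the learner is shown $e$ and $D$ from a covered instance, must predict $o$, and is then told $o$.

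**Theorem 11** *For any constant $k$, the outputs of a $k$-loop program can be predicted with a number of mistakes, and a time per example, polynomial in the size of the largest example.*

**Proof:** Keep lists $S_1,S_2,\dots$ of examples, and write $\mathrm{cl}$ for $\mathrm{cl}_{k+1}$ with $d=0$. Let $B$ be a set of at most $k$ features of $e$ and $D$, all false on the current input. Say that $B$ *proposes $v\sigma$ at level $j$* if:

- $S_j[B]$ is nonempty, and its terms have least general generalization $\langle u,v\rangle$ (Plotkin, 1970);
- every variable of $v$ occurs in $u$; and
- $e=u\sigma$.

As in Lemma 3, only polynomially many $B$ need be tried. Predict any proposal from the lowest level that has one, and predict arbitrarily if there is none. After a mistake, append the full example $x$ to the first $S_j$ with $x\notin\mathrm{cl}(S_j)$.

Suppose $x\in\mathrm{cl}(S_j)$ and every feature of $B$ is false on $x$. Then $S_j[B]$ is nonempty, and $x$ has every feature common to $S_j[B]$. So $\langle e,o\rangle$ is an instance of their least general generalization. In particular, every proposal at level $j$ is correct.

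Let $\lambda_1<\dots<\lambda_M$ and $U_1\supseteq\dots\supseteq U_{M+1}=\emptyset$ be as in the proof of Theorem 4, for the first $k$ rounds of the sieve of Theorem 10. These rounds use only features of $e$ and $D$. We show that the invariant $S_j\subseteq U_j$ is maintained.

Suppose $x\in\mathrm{cl}(S_j)$ and $x\notin U_{j+1}$. Some disjunction $B$ in the description of $U_{j+1}$ is false on $x$. By the invariant, all members of $S_j[B]$ reach $\lambda_j$. They are therefore instances of one resolvent, whose output variables all occur in its input. Their least general generalization is an instance of that resolvent and inherits this property. So $B$ makes a proposal at level $j$.

Now let a mistake append $x$ to $S_j$. There was no proposal below level $j$, since any such proposal is correct and would have taken priority. By the preceding paragraph, applied at level $j-1$, we have $x\in U_j$. For $j=1$ this is trivial.

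Hence only $M\le(N+2)^k$ lists are used. Each is $(k+1)$-independent, so Lemma 3 gives the result. ∎

### 5.4 Determinate Datalog Programs

When every leaf simply accepts or rejects, Theorem 4 applies to any system of features in which those true of an instance can be listed in polynomial time. This removes the basecase oracle from the two-clause result of Cohen (1995a, Theorem 8) for exclusive programs.

**Proposition 12** *Consider constant-depth determinate programs of constant arity with one closed linear recursive clause and one base clause. Suppose that no goal satisfies the nonrecursive literals of both clauses, and that the database and descriptions contain no facts for the target predicate. These programs are learnable, with bounds also polynomial in the sizes of the database and the declaration.*

**Proof:** By Cohen (1995a, Theorem 1 and Sections 4.3 and 5.1), we may take both clauses to be subclauses of a polynomial-size bottom clause, apart from a recursive literal $L_r$ drawn from a polynomial-size set. By determinacy, a goal fixes at most one value for each variable of the bottom clause.

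Each candidate $L_r$ thus defines a sequence of subgoals $f_0,f_1,\dots$, starting with the instance fact and stopping before an undefined or repeated subgoal. Its length is polynomial. For each $L_r$, use the features "$f_j$ exists" and "literal $L$ of the bottom clause succeeds at $f_j$".

Now take the correct $L_r$. One round finds the first $T$ at which $f_T$ does not exist or fails a nonrecursive literal of the recursive clause. A second checks that $f_T$ exists and satisfies the base clause. An accepted instance has a proof. Conversely, a shortest proof repeats no subgoal, and by exclusiveness it ends at $f_T$. ∎

### 5.5 Further Extensions

The most natural further extensions are hard.

**Proposition 13**

*(a) Deciding whether some binary clause is consistent with a given set of examples is NP-hard.*

*(b) Predicting deterministic finite automata reduces to predicting programs of two closed binary clauses with non-unifiable heads, from instances with one base fact.*

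*(c) It also reduces to predicting programs with an exclusive base clause and one closed clause that has two recursive literals.*

*(d) Predicting DNF reduces to the problem of Theorem 9 with $b$ unbounded, and to the problem of Theorem 10 with $k=1$ and exclusiveness dropped.*

**Proof:** See Appendix A. ∎

Predicting finite automata is as hard as inverting RSA (Kearns & Valiant, 1994). Part (c) shows that binary recursion, which Cohen can learn at constant depth and arity, separates from linear recursion once those bounds are removed.

## 6. Related Work

The closest result is that of Cohen (1995a). Theorem 8 dispenses with his bounds on depth and arity, and with closedness. The two classes are nevertheless incomparable. He allows several recursive literals and lets background predicates compute their arguments, and his hypotheses are clauses. Frazier and Page (1993) learn recursive programs with function symbols from equivalence queries, in classes where the examples leave only polynomially many candidates for the recursive clause.

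Methods for inverting implication were developed by Muggleton (1992), Lapointe and Matwin (1992), Aha, Lapointe, Ling and Matwin (1994), and Idestam-Almquist (1995). They search for the clause itself, and do not give polynomial guarantees for arbitrary binary clauses. Proposition 13(a) indicates why. Arimura (1997), Reddy and Tadepalli (1998), and Arias and Khardon (2002) learn programs with many clauses, but use membership queries and need bounded arity for polynomial time.

Our tools come from several sources. Nested differences are due to Helmbold et al. (1990); see Auer (1997) for on-line versions. The claim in Theorem 4 adapts the conversion of low-rank decision trees to decision lists (Blum, 1992b). Lemma 3 extends the idea behind learning bounded-width CNF over infinitely many attributes (Blum, 1992a). Lemma 1(b) is the classical property of difunctionality. The study of the powers of a binary clause goes back at least to Schmidt-Schauß (1988).

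The sixth-order theorem behind Lemma 7 comes from crystallography (Grünbaum & Moore, 1995). Pebody (2004) and Casper and Orozco (2025) treat general finite abelian groups. In that work the group action is known. Sanborn, Shewmake, Olshausen and Hillar (2023) learn invariants of an unknown action experimentally.

What we believe to be new is the normal form of Theorem 8, the use of bounded-degree invariants to eliminate a hidden recursion depth, and the resulting learnability theorems.

## 7. Conclusions

Every binary clause can be learned in polynomial time from its ground consequences, under any distribution of examples. The reason is that iterating such a clause produces only a limited kind of complexity: four scans and one equation of degree twelve. Complete programs with a constant number of successive deterministic loops are learnable in the same way, and their outputs can be learned from positive examples. A second recursive clause or literal makes the problem cryptographically hard.

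The results have two limitations. The degrees of our polynomials are large, so Sift is not a practical algorithm as it stands. Also, the mistake bound grows with the size of the examples, so a hypothesis trained on short lists need not be correct on longer ones. We do not know whether an efficient learner for binary clauses can have a mistake bound polynomial in the size of the clause alone.

## Appendix A. Additional Proofs

**Proof of Lemma 7.** Invariants are constant on orbits, which gives one direction. For the other, suppose that all invariants of degree at most $6$ agree at $x$ and $y$. We may allow complex coefficients, since such invariants are combinations of the rational polynomials $I_\mu$.

Let $g$ be the order of $\theta$, and let $\omega$ be a primitive $g$-th root of unity. For a coordinate $i$ and a *weight* $k\in\mathbb Z_g$, define the linear form

$$F_{i,k}(z)=\sum_{j=0}^{g-1}\omega^{-jk}(\theta^jz)_i .$$

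Then $F_{i,k}(\theta z)=\omega^kF_{i,k}(z)$ and $z_i=\frac1g\sum_kF_{i,k}(z)$. A product of forms whose weights sum to zero is invariant. Applied to $F_{i,k}F_{i,-k}$, this gives $|F_{i,k}(x)|=|F_{i,k}(y)|$.

Call a form $F$ *live* if $F(x)\ne0$, and call $F(y)/F(x)$ its *ratio*. If at most six live forms have weights summing to zero, their ratios have product $1$. Using two forms, we see that the ratio depends only on the weight. Write it as $\rho(k)$; then $\rho(-k)=\rho(k)^{-1}$. Let $\Omega$ be the set of weights of live forms. For elements of $\Omega$ we obtain

$$k_1+\dots+k_a=k'_1+\dots+k'_b,\quad a+b\le6\quad\Longrightarrow\quad\prod_i\rho(k_i)=\prod_i\rho(k'_i).\tag{3}$$

Since $x$ is rational, the field automorphism $\omega\mapsto\omega^c$, for $c$ prime to $g$, sends $F_{i,k}(x)$ to $F_{i,ck}(x)$. So if $\Omega$ contains one generator of a subgroup $H\le\mathbb Z_g$, it contains them all. Call such a subgroup *live*.

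*Step 1: on the generators of a live subgroup $H$, the function $\rho$ agrees with a character of $H$.*

Let $k$ generate $H$, and put $f=|H|$. For an even integer $j$, the Chinese remainder theorem gives $c$ with $c\not\equiv0,j$ modulo each prime dividing $f$. Thus $jk=ck+(j-c)k$ is a sum of two generators. It follows that every element of $H$ is a sum of two or three generators.

We claim that if $k_1,k_2$ are generators with $k_1+k_2=2jk$, where $j\ge0$, then $\rho(k_1)\rho(k_2)=\rho(k)^{2j}$. This is clear for $j=0$. For $j>0$, write $2(j-1)k$ as a sum of generators $k_3+k_4$. Apply (3) to $k_1+k_2=k_3+k_4+k+k$, and use induction.

Every generator can be written $ck$ with $c$ odd and positive. The claim, applied to $ck+k$, gives $\rho(ck)=\rho(k)^c$.

Also $\rho(k)^f=1$. For even $f$, apply the claim to $k+(-k)=fk$. For odd $f$, the element $2k=(f+2)k$ is a generator, so $\rho(k)^{f+2}=\rho(2k)=\rho(k)^2$, the last equality by (3).

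Hence $jk\mapsto\rho(k)^j$ is the required character. Like every character of $H$, it has the form $k'\mapsto\omega^{T_Hk'}$ for some integer $T_H$.

*Step 2: the characters fit together.*

Let $H$ and $H'$ be live. An element of $H\cap H'$ is a sum of at most three generators of $H$, and also of at most three generators of $H'$. By (3), the two characters agree on it. Since $H\cap H'$ has order $\gcd(|H|,|H'|)$, we get

$$T_H\equiv T_{H'}\pmod{\gcd(|H|,|H'|)}.$$

Pairwise compatible congruences have a common solution. Choose $T\ge0$ with $T\equiv T_H\pmod{|H|}$ for every live $H$. Then $\rho(k)=\omega^{Tk}$ on $\Omega$, so $F(y)=F(\theta^Tx)$ for every live form. Both sides vanish for the other forms. Therefore $y=\theta^Tx$. ∎

**Proof of Proposition 13.** In this proof we write predicates with their full arity.

(a) We reduce from the problem of two-coloring $\{1,\dots,m\}$ so that none of a given set of triples is monochromatic (Lovász, 1973). The predicate has $3m+2$ arguments, divided into $m$ blocks of three and a last block of two. All arguments in the examples are constants.

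For $I\subseteq\{1,\dots,m\}$, define a pair $\mathrm{rot}(I)=\langle x,y\rangle$ as follows. In $x$, different blocks use different constants. Each block in $I$ holds three distinct constants, and each other block repeats a single constant. To obtain $y$, rotate each block in $I$ by one place. The examples are these.

- Two positive *swap* examples, with disjoint sets of constants. In each, $x$ has distinct entries and $y$ is $x$ with the last two exchanged.
- For each coordinate $j$, a negative example obtained from the first swap example by replacing $y_j$ with a new constant.
- The positive examples $\mathrm{rot}(\{i\})$ for all $i$, and the negative examples $\mathrm{rot}(I)$ for the given triples $I$.

Given a valid coloring, let $\theta$ exchange the last two arguments and rotate block $i$ forward or backward according to the color of $i$. The clause that permutes its arguments by $\theta$ covers the swap examples in three steps. It covers $\mathrm{rot}(I)$ exactly when $I$ is monochromatic. So it is consistent.

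Conversely, take any consistent clause. Both swap examples need at least one step, so the head generalizes both goals and the body generalizes both base facts. Each therefore has distinct variables as arguments. A local variable in coordinate $j$ would cover the $j$-th negative example. Hence the clause permutes its arguments by some $\theta$.

The powers of $\theta$ that preserve every block form a cyclic group; let $\kappa$ generate it. The power that covers $\mathrm{rot}(\{i\})$ belongs to this group and is a 3-cycle on block $i$. So $\kappa$ is also a 3-cycle on block $i$. Color $i$ by its direction. If a given triple $I$ were monochromatic, $\kappa$ or $\kappa^2$ would cover $\mathrm{rot}(I)$. Thus the coloring is valid.

(b) The remaining parts are prediction-preserving reductions (Pitt & Warmuth, 1990). By padding and renumbering, we may assume that the number of states of an automaton and its set of accepting states are known.

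Given an automaton over $\{0,1\}$, encode the letter $0$ as $1$ and the letter $1$ as $01$. By counting consecutive zeros up to two, we obtain an automaton with three times as many states that reads this encoding, and that the word $001$ sends from every state to the start state. Let its states be $1,\dots,m$, its transition function $\delta$, and its 0/1 vector of accepting states $\bar a$. For $c\in\{0,1\}$ take the clause

$$p(f_c(W),X_1,\dots,X_m)\leftarrow p(W,X_{\delta(1,c)},\dots,X_{\delta(m,c)}).$$

The goal $p(f_{c_h}(\cdots f_{c_1}(\mathit{nil})),\bar a)$ leads to $p(\mathit{nil},\bar y)$, where $y_q$ says whether $c_1\cdots c_h$ is accepted from state $q$. Let this word be $001$ followed by the encoded input. Then the base fact $p(\mathit{nil},1,\dots,1)$ is reached exactly when the input is accepted.

(c) We may assume that all inputs have one length, $h-1$. Modify the automaton so that it accepts all words shorter than $h$ and ignores the first letter of words of length $h$. With notation as in (b), take the recursive clause

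$$p(f(W_0,W_1),X_1,\dots,X_m)\leftarrow\bigwedge_{c\in\{0,1\}}p(W_c,X_{\delta(1,c)},\dots,X_{\delta(m,c)}).$$

The base clause is $p(\mathit{nil},X_1,\dots,X_m)$ with the variable of the start state replaced by $1$.

Prefix any letter to the input to get $c_1\cdots c_h$. Form the tree whose spine follows the directions $c_h,\dots,c_1$, with $\mathit{nil}$ at its end and on every side branch. The goal consists of this tree and $\bar a$. Leaves at depth less than $h$ always succeed. The two leaves at depth $h$ succeed exactly when the input is accepted.

(d) It suffices to treat monotone DNF (Kearns, Li, Pitt, & Valiant, 1987). The construction follows the idea of Cohen (1995b). Let the formula have $b$ terms. Let $u$ be a tuple with one block for each term, holding $1$ at place $(i,j)$ if variable $j$ occurs in term $i$, and distinct variables elsewhere. For an assignment $z$, let $z^{(i)}$ hold $z$ in block $i$ and $1$ elsewhere. Then $z^{(i)}$ matches $u$ exactly when $z$ satisfies term $i$.

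The clause $p(\mathit{nil})\leftarrow p(u)$ therefore derives $p(\mathit{nil})$ from the base facts $p(z^{(1)}),\dots,p(z^{(b)})$ exactly when $z$ satisfies the formula. Under the same condition, the program with clauses $p([Y|W])\leftarrow p(W)$ and $p([u|W])$ covers the list $[z^{(1)},\dots,z^{(b)}]$. ∎
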